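\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\id}{\mathrm{id}}

\title{Counting the Exclusion Regions and Deep Holes of the Optimal Modulus-Based Eigenvalue Localization Set for Matrices and Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion-exclusion sets localize eigenvalues by cutting eigenvalue-free regions out of a Ger\v sgorin-type set. Among the localization sets that use only the diagonal entries and the off-diagonal moduli of an $n\times n$ matrix, there is a smallest one, described by Levinger and Varga in 1966. Its complement consists of $n!$ disjoint exclusion regions, one for each permutation. We prove that at most $40n^2$ of these regions are nonempty, and that $n^2/4-O(n)$ of them can be. We also prove that the depths of the holes of this set, measured by the margin of diagonal dominance, add up to at most $2n$. Hence at most $2n/\delta$ holes have depth at least $\delta$, which is sharp up to a constant factor for $1/n\le\delta\le1/6$. If the entries are Gaussian rationals, a list of at most $40n^2$ permutations that includes all those needed can be computed in polynomial time. For regular matrix polynomials of degree at most $m$, the two upper bounds become $40m^2n^2$ and $2mn$, and the first has the correct order when $n\ge 8\log_2m$.
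\end{abstract}

\noindent\textbf{Keywords:} Eigenvalue localization; inclusion-exclusion set; minimal Ger\v sgorin set; equimodular matrices; matrix polynomials

\section{Introduction}

Many eigenvalue localization sets are built from the same data: the diagonal entries of a matrix $A\in\C^{n\times n}$ and the moduli of its other entries. Examples are the Ger\v sgorin set \cite{Ger}, the CKV set \cite{CKV} and the minimal Ger\v sgorin set \cite{Var65}; many more can be found in \cite{Varbook}.

These data can also certify that parts of such a set contain no eigenvalues. Melman \cite{Mel} found exclusion regions for the Ger\v sgorin disks, and Zhao and She \cite{ZS} for the Dashnic-Zusmanovich set. Recently Cvetkovi\'c, Michailidou and Prodanovi\'c \cite{CMP} improved on both constructions, for matrices and for matrix polynomials, by an intersection over all $2^n-1$ nonempty sets of indices. Their work leads one to ask how complicated an inclusion-exclusion set becomes when everything that can be excluded has been excluded.

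The set reached at that point is known. It is the union $\Sigma(A)$ of the spectra of all matrices that have the same data as $A$. Levinger and Varga \cite{LV} showed that its complement is a union of $n!$ regions, one for each permutation of the indices. This also follows from the nonsingularity theorem of Camion and Hoffman \cite{CH}. Further work on these sets appears in \cite{Eng} and \cite[Chapter 4]{Varbook}. The regions are disjoint, so no nonempty one can be omitted. An elementary argument, recalled in Section 2, shows that at most $2^n-n$ are nonempty, and we know of no earlier subexponential bound. Testing a single point is a linear programming problem \cite[Corollary 4.2]{GG}, but this does not tell us how many regions occur in the whole plane. The global picture is understood when the arguments of the diagonal entries are also left free: the eigenvalues then fill at most $n$ concentric annuli \cite{Bra,LVT}.

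In this paper we determine the order of the largest possible number of nonempty regions. It is at most $40n^2$ (Theorem \ref{thm:count}) and at least $n^2/4-O(n)$ (Proposition \ref{prop:lower}).

A region may be disconnected, so we also study the holes of $\Sigma(A)$, that is, the bounded components of its complement. The depth of a hole is the best relative margin of diagonal dominance attained in it. We prove that the depths of all holes add up to at most $2n$ (Theorem \ref{thm:depth}). Thus at most $2n/\delta$ holes have depth at least $\delta$, and this order is attained for $1/n\le\delta\le1/6$. We do not bound the number of arbitrarily shallow holes.

The two upper bounds have different proofs. For the first, we construct algebraic curves of low degree such that any two regions are separated by exactly half of them. For the second, we construct a single subharmonic function whose Riesz measure gives each hole a mass of at least half its depth.

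Section 2 recalls the description of $\Sigma(A)$, and Sections 3 and 4 prove the two upper bounds. Section 5 gives the lower bounds and compares $\Sigma(A)$ with the sets of \cite{CMP,Mel,ZS}. Section 6 shows how to find a sufficient list of permutations in polynomial time for Gaussian rational entries. Section 7 treats matrix polynomials, and Section 8 concludes.

\section{Preliminaries}

Let $n\ge2$ and $A=[a_{ij}]\in\C^{n\times n}$. We write
\begin{itemize}
\item[---] $N:=\{1,\dots,n\}$, and $\Sn$ for the set of permutations of $N$;
\item[---] $\sigma(C)$, $\rho(C)$ and $|C|$ for the spectrum, the spectral radius and the matrix of moduli of a matrix $C$;
\item[---] $\mathcal E(A):=\{B\in\C^{n\times n}: b_{ii}=a_{ii},\ |b_{ij}|=|a_{ij}| \text{ for all } i,j\in N\}$;
\item[---] $\Sigma(A):=\bigcup_{B\in\mathcal E(A)}\sigma(B)$.
\end{itemize}
A localization set that depends only on the diagonal and on the off-diagonal moduli is the same for all $B\in\mathcal E(A)$, so it contains $\Sigma(A)$. In this sense $\Sigma(A)$ is optimal.

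\subsection{The exclusion regions of $\Sigma(A)$}

For $\phi\in\Sn$, a matrix $C=[c_{ij}]$ is called \emph{$\phi$-dominant} if there is a vector $x>0$ with
\begin{equation}\label{eq:dom}
|c_{i\phi(i)}|\,x_i>\sum_{j\ne i}|c_{i\phi(j)}|\,x_j\qquad\text{for all } i\in N.
\end{equation}

\begin{theorem}[Camion and Hoffman \cite{CH}]\label{thm:CH}
All complex matrices $B$ with $|B|=|C|$ are nonsingular if and only if $C$ is $\phi$-dominant for some $\phi\in\Sn$.
\end{theorem}

We treat matrices and matrix polynomials together. From now on, $P(z)=[p_{ij}(z)]$ is an $n\times n$ matrix with polynomial entries and $\det P\not\equiv0$. Its diagonal products are
\[
q_\phi(z):=\prod_{i\in N}p_{i\phi(i)}(z),\qquad \phi\in\Sn,
\]
and $d\ge1$ is an integer with $\deg q_\phi\le d$ for all $\phi$. The \emph{exclusion region} of $\phi$ is the open set
\[
E_\phi:=\{z\in\C: P(z)\text{ is $\phi$-dominant}\}.
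\]
For a matrix $A$ we always take $P(z)=zI-A$ and $d=n$.

Multiplying rows by numbers of modulus one turns any matrix with moduli $|zI-A|$ into $zI-B$ with $B\in\mathcal E(A)$. Theorem \ref{thm:CH} therefore gives the description of Levinger and Varga \cite{LV}:
\begin{equation}\label{eq:LV}
\Sigma(A)=\big(\C\setminus E_{\id}\big)\setminus\bigcup_{\phi\ne\id}E_\phi .
\end{equation}
The set $\C\setminus E_{\id}$ is the minimal Ger\v sgorin set, so \eqref{eq:LV} has the form of an inclusion-exclusion set. The following fact is standard.

\begin{lemma}\label{lem:max}
If $z\in E_\phi$, then $|q_\phi(z)|>|q_\tau(z)|$ for all $\tau\neq\phi$. In particular, the regions $E_\phi$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $x$ satisfy \eqref{eq:dom} for $C=P(z)$. Then $|p_{i\phi(i)}(z)|x_i\ge|p_{i\tau(i)}(z)|x_{\phi^{-1}\tau(i)}$ for every $i$. The left side is positive, and the inequality is strict if $\tau(i)\ne\phi(i)$. Multiply over $i$.
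\end{proof}

For a matrix $A$, permutations with the same set $S$ of fixed points have diagonal products that are constant multiples of $\prod_{i\in S}(z-a_{ii})$. By Lemma \ref{lem:max}, at most one of them has a nonempty region. So the nonempty regions are indexed by distinct subsets $S\subseteq N$. Since $|S|\ne n-1$, there are at most $2^n-n$ of them.

\subsection{Holes and their depth}

Where $q_\phi(z)\ne0$, let $K_\phi(z)$ be the matrix with zero diagonal and off-diagonal entries $p_{i\phi(j)}(z)/p_{i\phi(i)}(z)$, and put
\[
T_\phi(z):=|K_\phi(z)|,\qquad \rho_\phi(z):=\rho(T_\phi(z)).
\]
By Perron-Frobenius theory, $\rho_\phi(z)$ is the infimum over $x>0$ of the largest ratio of the right side of \eqref{eq:dom} to the left side, for $C=P(z)$. Hence
\[
E_\phi=\{z\in\C: q_\phi(z)\ne0,\ \rho_\phi(z)<1\}.
\]
A \emph{hole} is a bounded connected component of $\bigcup_\phi E_\phi$. By Lemma \ref{lem:max}, it is a component of exactly one $E_\phi$. For a nonempty set $U\subseteq E_\phi$, define
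\[
\rho_U:=\inf_{z\in U}\rho_\phi(z),\qquad \delta(U):=1-\rho_U\in(0,1].
\]
We call $\delta(U)$ the \emph{depth} of $U$. For a matrix $A$, the region $E_{\id}$ contains the complement of the Ger\v sgorin set, so every other region is a union of holes.

\section{The number of exclusion regions}

The inequalities \eqref{eq:dom} involve the moduli $|p_{ij}(z)|$, which need not be polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$. We therefore pass to their squares, a device also used in the study of phaseless rank \cite[Lemma 2.3]{GG}. Define
\[
W(z)=[w_{ij}(z)]:=\big[\,|p_{ij}(z)|^2\,\big],\qquad F_\phi:=\{z\in\C: W(z)\text{ is $\phi$-dominant}\}.
\]
For a matrix of signs $\varepsilon\in\{-1,1\}^{n\times n}$, define
\[
\chi_\phi(\varepsilon):=\operatorname{sgn}(\phi)\prod_{i\in N}\varepsilon_{i\phi(i)},\qquad
f_\varepsilon(z):=\det[\varepsilon_{ij}w_{ij}(z)]=\sum_{\tau\in\Sn}\chi_\tau(\varepsilon)\,|q_\tau(z)|^2 .
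\]

\begin{lemma}\label{lem:sign}
Let $\phi,\tau\in\Sn$ be distinct.
\begin{enumerate}
\item[(i)] $E_\phi\subseteq F_\phi$.
\item[(ii)] On $F_\phi$, the function $f_\varepsilon$ is nonzero and has the sign $\chi_\phi(\varepsilon)$.
\item[(iii)] $\chi_\phi(\varepsilon)=-\chi_\tau(\varepsilon)$ for exactly half of the matrices $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Squaring \eqref{eq:dom} and dropping the cross terms shows that $W(z)$ is $\phi$-dominant with the vector $(x_i^2)$. This proves (i).

For (ii), multiply the entries of $[\varepsilon_{ij}w_{ij}(z)]$ outside the positions $(i,\phi(i))$ by $t\in[0,1]$. The matrix stays real and $\phi$-dominant, hence nonsingular. Its determinant therefore has the same sign at $t=1$ as at $t=0$, where it equals $\chi_\phi(\varepsilon)|q_\phi(z)|^2$.

For (iii), choose $i$ with $\phi(i)\ne\tau(i)$. Changing the sign of $\varepsilon_{i\phi(i)}$ changes $\chi_\phi$ and preserves $\chi_\tau$.
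\end{proof}

We next bound the number of points that can be separated so often by curves of low degree. Packing bounds of this kind hold for general set systems \cite{Hau}, but we need the correct dependence on the degree. The proof adapts Welzl's count of the vertices near a point in a line arrangement \cite{Wel}. Unlike lines, our curves can close up near the point, and such ovals are counted separately. Let $\mathbb S^2$ be the unit sphere in $\R^3$.

\begin{lemma}\label{lem:pack}
Let $g_1,\dots,g_L$ be real polynomials on $\R^3$ of degree at most $d$, not necessarily distinct, where $L,d\ge1$. Let $\xi_1,\dots,\xi_M\in\mathbb S^2$ be points at which none of them vanishes. Suppose that whenever $a\ne b$, we have $g_j(\xi_a)g_j(\xi_b)<0$ for at least $L/2$ indices $j$. Then $M\le40d^2$.
\end{lemma}

\begin{proof}
We may assume $M\ge2$. By repeating every polynomial equally often, we may also assume that $L=4(R+1)$, with $R$ an arbitrarily large integer.

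\smallskip\noindent\textbf{Step 1. General position.}
Subtract a small constant from each $g_j$, so that the signs at the points $\xi_a$ are unchanged, and let $Z_j$ be its zero set on $\mathbb S^2$. Apply Sard's theorem to the maps $g_j$, $(g_j,g_k)$ and $(g_j,g_k,g_l)$ on $\mathbb S^2$. For almost every choice of the constants, $0$ is a regular value of each $g_j|_{\mathbb S^2}$, any two of the $Z_j$ meet transversally, and no three have a common point. Each $Z_j$ is then a finite union of disjoint smooth closed curves, which we call \emph{ovals}. A point lying on two of the $Z_j$ is a \emph{vertex}.

\smallskip\noindent\textbf{Step 2. Global counts.}
A point of $Z_j\cap Z_k$ is a nondegenerate solution of $g_j=g_k=\|\xi\|^2-1=0$. By B\'ezout's theorem there are at most $2d^2$ such points. Hence there are at most $d^2L(L-1)$ vertices.

Choose $e\in\R^3$ such that $\xi\mapsto\langle e,\xi\rangle$ is a Morse function on $Z_j$. Its derivative along the nonvanishing tangent field $\nabla g_j\times\xi$ is $\langle e,\nabla g_j\times\xi\rangle$. Its critical points are thus nondegenerate solutions of
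\[
g_j=\|\xi\|^2-1=\langle e,\nabla g_j\times\xi\rangle=0,
\]
and there are at most $2d^2$ of them. Every oval contains at least two. Hence there are at most $d^2L$ ovals in all.

\smallskip\noindent\textbf{Step 3. Disjoint neighbourhoods.}
For $\xi\in\mathbb S^2$ put
\[
h_a(\xi):=\#\{j: g_j(\xi)g_j(\xi_a)<0\},\qquad B_a:=\{\xi\in\mathbb S^2: h_a(\xi)<R\}.
\]
Let $a\ne b$. An index $j$ with $g_j(\xi_a)g_j(\xi_b)<0$ is counted by $h_a(\xi)$ or by $h_b(\xi)$, unless $g_j(\xi)=0$. At most two of the $g_j$ vanish at $\xi$, so $h_a(\xi)+h_b(\xi)\ge L/2-2=2R$. The sets $B_a$ are therefore pairwise disjoint.

\smallskip\noindent\textbf{Step 4. Local count.}
Let $v_a$ be the number of vertices in $B_a$, and $o_a$ the number of ovals contained in $B_a$. We claim that
\begin{equation}\label{eq:local}
R(R+1)\le 2v_a+2Ro_a .
\end{equation}
Join $\xi_a$ to another of the given points by a path on $\mathbb S^2$ that avoids the vertices. The path meets at least $L/2\ge R$ of the $Z_j$. Order these by the time at which they are first met. For $s=0,\dots,R-1$, let $\eta_s$ be the first point of the path on the $(s+1)$-st of them, and let $O_s$ be the oval through $\eta_s$. The ovals $O_s$ are distinct. Also $h_a(\eta_s)\le s$, because only the $s$ polynomials whose curves were met earlier can have changed sign.

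Along $O_s$, the function $h_a$ is constant between consecutive vertices. It changes by exactly one across a vertex, and at the vertex it takes the smaller of the two values. Suppose that $O_s\not\subseteq B_a$. Then $O_s$ has a point with $h_a\ge R$, which we may take not to be a vertex. Each of the two arcs of $O_s$ from $\eta_s$ to this point contains, for every $t=s,\dots,R-1$, a vertex at which $h_a$ passes from $t$ to $t+1$. So $O_s$ carries at least $2(R-s)$ vertices of $B_a$.

Each vertex lies on two ovals. Hence the terms of $\sum_{s=0}^{R-1}2(R-s)=R(R+1)$ with $O_s\not\subseteq B_a$ add up to at most $2v_a$. There are at most $o_a$ other terms, each at most $2R$. This proves \eqref{eq:local}.

\smallskip
Summing \eqref{eq:local} over $a$ and using Steps 2 and 3, we get
\[
MR(R+1)\le2d^2L(L-1)+2Rd^2L .
\]
With $L=4(R+1)$, this reads $M\le(40+24/R)d^2$. Let $R\to\infty$.
\end{proof}

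\begin{theorem}\label{thm:count}
At most $40d^2$ of the sets $F_\phi$, and hence at most $40d^2$ of the regions $E_\phi$, are nonempty. In particular, for every $A\in\C^{n\times n}$, at most $40n^2$ of the $n!$ regions in \eqref{eq:LV} are nonempty.
\end{theorem}

\begin{proof}
Let
\[
\xi(z):=\frac{(2\operatorname{Re}z,\ 2\operatorname{Im}z,\ |z|^2-1)}{1+|z|^2}\in\mathbb S^2 .
\]
Each of $1$, $z$, $\bar z$ and $z\bar z$, divided by $1+|z|^2$, is an affine function of $\xi(z)$. A monomial $z^j\bar z^k$ with $0\le j,k\le d$ is a product of $d$ factors from this list, and $f_\varepsilon$ is a real-valued linear combination of such monomials. Consequently
\[
f_\varepsilon(z)=(1+|z|^2)^d\,g_\varepsilon(\xi(z))
\]
for a real polynomial $g_\varepsilon$ of degree at most $d$.

Choose a point $z_\phi$ in each nonempty $F_\phi$. By Lemma \ref{lem:sign}, the points $\xi(z_\phi)$ and the $2^{n^2}$ polynomials $g_\varepsilon$ satisfy the hypotheses of Lemma \ref{lem:pack}.
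\end{proof}

\section{The total depth of the holes}

We use the following facts of potential theory; see \cite{Ran}. The Riesz measure of a subharmonic function $u\not\equiv-\infty$ is $\frac1{2\pi}\Delta u$.
\begin{itemize}
\item[(P1)] If $u$ is subharmonic on $\C$ and $u(z)\le d\log^+|z|+O(1)$, then its Riesz measure has total mass at most $d$. This follows from Jensen's formula.
\item[(P2)] Two subharmonic functions on a domain $U$ that agree outside a compact subset of $U$ have the same Riesz mass in $U$. This is seen by testing against a cutoff function equal to $1$ near the compact set.
\item[(P3)] A bounded domain $U$ has a Green function $g>0$ with pole at any given $z_0\in U$, and $-g$ is subharmonic with Riesz mass $1$. If $F$ is holomorphic on $U$, $|F|<1$ and $F(z_0)=0$, then $|F|\le e^{-g}$.
\end{itemize}

For a matrix $K=[k_{ij}]$ with zero diagonal and for $r\in N$, define the first-return series
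\[
\gamma_r(K):=\sum_{l\ge1}\ \sum_{i_1,\dots,i_l\in N\setminus\{r\}}k_{ri_1}k_{i_1i_2}\cdots k_{i_lr}.
\]

\begin{lemma}\label{lem:return}
Let $K$ have zero diagonal, let $T=|K|$, and suppose that $\rho(T)<1$.
\begin{enumerate}
\item[(i)] The series $\gamma_r(K)$ converges absolutely,
\[
|\gamma_r(K)|\le\gamma_r(T)\le\rho(T)^2,\qquad\text{and}\qquad \gamma_r(K)=1-\frac1{((I-K)^{-1})_{rr}} .
\]
\item[(ii)] There are vectors $x>0$ with $Tx\le x$ for which $(Tx)_r/x_r$ is arbitrarily close to $\gamma_r(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entry $((I-K)^{-1})_{rr}$ is the absolutely convergent sum of the weights of all closed walks at $r$. Cutting each walk at its returns to $r$ gives $((I-K)^{-1})_{rr}=\sum_{l\ge0}\gamma_r(K)^l$. Taking $K=T$ shows that $\gamma_r(T)<1$, and the formula in (i) follows. Every walk in $\gamma_r$ has at least two steps, so for $\rho(T)<t<1$ we have $\gamma_r(T)\le t^2\gamma_r(T/t)\le t^2$. This proves (i).

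For (ii), let $e_r$ be the $r$-th unit vector, $\mathbf 1$ the vector of ones, and $\eta>0$. The vector $x=(I-T)^{-1}(e_r+\eta\mathbf 1)$ is positive and satisfies $Tx\le x$. Moreover, $(Tx)_r/x_r=1-(1+\eta)/x_r$, which tends to $\gamma_r(T)$ as $\eta\to0$.
\end{proof}

For $z\in E_\phi$, define
\[
\beta_\phi(z):=\max_{r\in N}\gamma_r(T_\phi(z))\le\rho_\phi(z)^2<1 .
\]
This function satisfies a Schwarz lemma.

\begin{lemma}\label{lem:schwarz}
Let $U\subseteq E_\phi$ be a hole, let $g$ be its Green function with pole at $z_0\in U$, and let $a=\rho_\phi(z_0)^2$. Then
\[
\beta_\phi\le\frac{e^{-g}+a}{1+ae^{-g}}\qquad\text{on } U.
\]
\end{lemma}

\begin{proof}
Fix $z_1\in U$ and $r\in N$. Multiply the entries of $K_\phi(z)$ by constants of modulus one, so that the resulting matrix $K(z)$ satisfies $K(z_1)=T_\phi(z_1)$. By Lemma \ref{lem:return}(i), the function $f(z)=\gamma_r(K(z))$ is holomorphic on $U$, with $|f|<1$ and $|f(z_0)|\le a$. Apply (P3) to $F=(f-f(z_0))/(1-\overline{f(z_0)}f)$. This gives
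\[
|f|\le\frac{|F|+|f(z_0)|}{1+|f(z_0)||F|}\le\frac{e^{-g}+a}{1+ae^{-g}} .
\]
Since $f(z_1)=\gamma_r(T_\phi(z_1))$, the lemma follows.
\end{proof}

We now construct one subharmonic function that is comparable with $\log|q_\phi|+\frac12\log\beta_\phi$ on every region at once. The construction is modelled on the Bethe approximation of the permanent, whose connection with the threshold of diagonal dominance appears in \cite[Proposition 1]{WC}. We use a different entropy term and a different set of admissible matrices. Weighting rows by products of left and right Perron vectors is a device from \cite{FK}.

For a nonnegative vector $y$ with sum $s$, let $H(y):=\sum_jy_j\log(s/y_j)$. Here and below, terms with coefficient zero are omitted. The function $H$ is continuous and symmetric. It is nondecreasing in each coordinate, since $\partial H/\partial y_j=\log(s/y_j)\ge0$. For a doubly stochastic matrix $X$, put
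\[
h(X):=\sum_{i\in N}\ \min_{j\in N}H(\text{row $i$ of $X$ with its $j$-th entry deleted}).
\]
By monotonicity, each minimum is attained by deleting a largest entry. Let $\mathcal X$ be the compact set of doubly stochastic matrices that have at least one row with all entries at most $1/2$. Define
\[
u_X(z):=h(X)+\sum_{i,j\in N}X_{ij}\log|p_{ij}(z)|,\qquad u(z):=\sup_{X\in\mathcal X}u_X(z).
\]

\begin{lemma}\label{lem:pot}
The function $u:\C\to[-\infty,\infty)$ is continuous, and it is subharmonic or identically $-\infty$. Moreover, for every $\phi\in\Sn$:
\begin{enumerate}
\item[(i)] $u(z)\le d\log^+|z|+O(1)$;
\item[(ii)] $u\le\log|q_\phi|+\frac12\log\beta_\phi$ on $E_\phi$;
\item[(iii)] $u(z)\ge\log|q_\phi(z)|$ whenever $q_\phi(z)\ne0$ and $\rho_\phi(z)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the convention $0^0=1$, the function $e^{u_X(z)}=e^{h(X)}\prod_{i,j}|p_{ij}(z)|^{X_{ij}}$ is upper semicontinuous in $(X,z)$. As $\mathcal X$ is compact, $e^u$ is upper semicontinuous. It is also lower semicontinuous, being a supremum of continuous functions of $z$. Each $u_X$ satisfies the submean inequality, and hence so does $u$.

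By Birkhoff's theorem, $X$ is a convex combination of permutation matrices. Thus $u_X\le n\log n+\max_\tau\log|q_\tau|$, which proves (i).

Permuting the columns of $P$ does not change $u$, so in (ii) and (iii) we may assume that $\phi=\id$. Write $T=[t_{ij}]=T_{\id}(z)$. The rows of $X$ sum to one, so
\begin{equation}\label{eq:diff}
u_X(z)-\log|q_{\id}(z)|=h(X)+\sum_{i\ne j}X_{ij}\log t_{ij}.
\end{equation}
Since the columns also sum to one, every vector $x>0$ satisfies
\begin{equation}\label{eq:circ}
\sum_{i\ne j}X_{ij}\log(x_j/x_i)=0 .
\end{equation}

To prove (ii), let $z\in E_{\id}$ and $X\in\mathcal X$ with $u_X(z)>-\infty$, and put $s_i=1-X_{ii}$. Bound $h(X)$ from above by deleting the diagonal entry in each row. Then \eqref{eq:diff}, \eqref{eq:circ} and the concavity of the logarithm give
\[
u_X(z)-\log|q_{\id}(z)|\le\sum_{i}\sum_{j\ne i}X_{ij}\log\frac{s_it_{ij}x_j}{X_{ij}x_i}\le\sum_is_i\log\frac{(Tx)_i}{x_i}.
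\]
By the definition of $\mathcal X$, there is an $r$ with $s_r\ge1/2$. Take $x$ from Lemma \ref{lem:return}(ii) for this $r$. All logarithms in the last sum are nonpositive, so the sum is at most $\frac12\log((Tx)_r/x_r)$. Letting $(Tx)_r/x_r$ tend to $\gamma_r(T)\le\beta_{\id}(z)$ proves (ii).

To prove (iii), choose $J\subseteq N$ such that the principal submatrix of $T$ on $J$ is irreducible with spectral radius $1$. Let $x,y>0$ be its right and left Perron vectors, scaled so that $\max_{i\in J}x_iy_i=1/2$. Put
\[
X_{ij}=y_it_{ij}x_j\quad(i,j\in J,\ i\ne j),\qquad X_{ii}=1-x_iy_i\quad(i\in J),
\]
and let the other entries of $X$ be those of the identity matrix. Then $X$ is doubly stochastic. It lies in $\mathcal X$, because of the row with $x_iy_i=1/2$. Each diagonal entry is a largest entry of its row, so
\[
h(X)=\sum_{i,j\in J,\ i\ne j}X_{ij}\log\frac{x_i}{t_{ij}x_j}=-\sum_{i\ne j}X_{ij}\log t_{ij},
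\]
where we used \eqref{eq:circ} with $x$ extended by ones. By \eqref{eq:diff}, $u_X(z)=\log|q_{\id}(z)|$.
\end{proof}

\begin{theorem}\label{thm:depth}
With the sums taken over all holes $U$,
\[
\sum_U\delta(U)\le\sum_U\frac{1-\rho_U^2}{1+\rho_U^2}\le2d .
\]
In particular, for every $A\in\C^{n\times n}$, the depths of the holes of $\Sigma(A)$ add up to at most $2n$.
\end{theorem}

\begin{proof}
The first inequality holds term by term, since $1+\rho_U\ge1+\rho_U^2$. We prove the second, assuming that there is at least one hole.

\smallskip\noindent\textbf{Step 1. Removing common zeros.}
Suppose that all $q_\tau$ vanish at $\zeta$. By the Frobenius-K\"onig theorem, there are $I,J\subseteq N$ with $|I|+|J|=n+1$ and $p_{ij}(\zeta)=0$ on $I\times J$. Divide the rows in $I$ by $z-\zeta$, and multiply the columns outside $J$ by $z-\zeta$. The entries remain polynomials, and each $q_\tau$ is divided by $z-\zeta$. For $z\ne\zeta$, each $T_\tau(z)$ changes only by a diagonal similarity.

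After finitely many such steps the $q_\tau$ have no common zero. Each region has gained at most finitely many points. Deleting finitely many points does not disconnect a plane domain, so the old and new holes correspond one to one and have the same depths.

We may thus assume that the $q_\tau$ have no common zero. By Lemma \ref{lem:max} and continuity, $|q_\phi|=\max_\tau|q_\tau|>0$ on the closure of $E_\phi$. Hence $\rho_\phi$ is continuous there, and $\rho_\phi=1$ on $\partial E_\phi$.

\smallskip\noindent\textbf{Step 2. The mass of one hole.}
Let $U\subseteq E_\phi$ be a hole, so that $\emptyset\ne\partial U\subseteq\partial E_\phi$. Put $v:=2(u-\log|q_\phi|)$ on $\overline U$. By Lemma \ref{lem:pot}, $v$ is continuous, $v\le\log\beta_\phi<0$ in $U$, and $v\ge0$ on $\partial U$. Therefore $v=0$ on $\partial U$. In particular $u\not\equiv-\infty$; let $\mu$ be its Riesz measure. As $\log|q_\phi|$ is harmonic in $U$, the function $v$ is subharmonic in $U$ with Riesz mass $2\mu(U)$.

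Fix $z_0\in U$, and let $g$ and $a$ be as in Lemma \ref{lem:schwarz}. That lemma gives $v\le-\psi(g)$, where
\[
\psi(t):=\log\frac{1+ae^{-t}}{e^{-t}+a}.
\]
The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi'(0)=(1-a)/(1+a)$. Let $0<c<\psi'(0)$. There is a $t_0>0$ such that $\psi(t)\ge c\min\{t,t_0\}$ for all $t\ge0$. Hence
\[
v\le w:=-c\min\{g,t_0\}\le0\qquad\text{in } U.
\]
Since $v$ tends to $0$ at $\partial U$, so does $g$. The subharmonic function $w$ thus equals $-cg$ outside a compact subset of $U$. By (P2) and (P3), its Riesz mass is $c$.

For $\eta>0$, the subharmonic function $v_\eta:=\max\{v,w-\eta\}$ equals $v$ outside a compact subset of $U$. By (P2), its mass is $2\mu(U)$. Also $w-\eta\le v_\eta\le w$, so the Riesz measures of $v_\eta$ converge to that of $w$ in the sense of distributions as $\eta\to0$. The mass of an open set is lower semicontinuous under this convergence, so $c\le2\mu(U)$. Letting $c\to\psi'(0)$ and then $\rho_\phi(z_0)\to\rho_U$, we obtain
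\[
\frac{1-\rho_U^2}{1+\rho_U^2}\le2\mu(U).
\]

\smallskip\noindent\textbf{Step 3. Summation.}
The measure $\mu$ does not depend on $U$, and the holes are disjoint. By (P1) and Lemma \ref{lem:pot}(i), $\sum_U\mu(U)\le\mu(\C)\le d$.
\end{proof}

\begin{corollary}\label{cor:deep}
Let $A\in\C^{n\times n}$ and $\delta>0$. At most $2n/\delta$ holes, and at most $1+2n/\delta$ regions $E_\phi$, have depth at least $\delta$.
\end{corollary}

\begin{proof}
The first claim is immediate. For $\phi\ne\id$ the region $E_\phi$ is a union of holes, so its depth is at most the sum of their depths.
\end{proof}

The bounded components of $E_{\id}$ are among the holes. The bounds $2n$ and $2n/\delta$ therefore also hold for the holes of the minimal Ger\v sgorin set.

\section{Sharpness and comparisons with existing localization sets}

\begin{proposition}\label{prop:lower}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] With $k=\lfloor n/2\rfloor$, some $A\in\C^{n\times n}$ has at least $k^2-k+2$ nonempty regions.
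\item[(ii)] If $1/n\le\delta\le1/6$, some real symmetric $n\times n$ matrix has at least $n/(96\delta)$ holes of depth at least $\delta$, all in different regions.
\end{enumerate}
\end{proposition}

\begin{proof}
Given circles with centres $c_j$ and radii $r_j>0$, let $A$ be the direct sum of the blocks
\[
\begin{bmatrix}c_j&r_j\\ r_j&c_j\end{bmatrix},
\]
padded with zero rows and columns to size $n$. Let $z\ne0$ lie on none of the circles. Let $\phi$ interchange the two indices of block $j$ exactly when $|z-c_j|<r_j$, and fix all other indices. Then
\begin{equation}\label{eq:blocks}
\rho_\phi(z)=\max_j\frac{\min\{|z-c_j|,r_j\}}{\max\{|z-c_j|,r_j\}}<1 ,
\end{equation}
so $z\in E_\phi$. Thus points that lie inside different sets of circles belong to different regions.

(i) Take $k$ planes through the origin of $\R^3$ in general position. They cut $\R^3$ into $k^2-k+2$ open convex cones, any two of which are separated by one of the planes. Intersect them with $\mathbb S^2$, and project stereographically from a point on none of the planes. This gives $k$ circles and $k^2-k+2$ nonempty open sets, any two of which are separated by one of the circles.

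(ii) Put $k=\lfloor1/(6\delta)\rfloor$ and $l=\lfloor n/(4k)\rfloor$. Both are at least $1$, so $k\ge1/(12\delta)$ and $l\ge n/(8k)$. Use the $2kl$ circles with centres $10b$ and $10b+2$, for $1\le b\le l$, and radii $2+j/k$, for $1\le j\le k$.

For each $b$ and all $1\le i,j\le k$, there is a nonreal point $z$ with
\[
|z-10b|=2+\frac{i-1/2}{k},\qquad |z-10b-2|=2+\frac{j-1/2}{k}.
\]
These $lk^2\ge n/(96\delta)$ points lie inside different nonempty sets of circles. Hence they lie in different regions $E_\phi$ with $\phi\ne\id$, and so in holes. For a circle with the same $b$, the ratio in \eqref{eq:blocks} is at most $1-1/(6k)$. Every other centre is at distance at least $5$ from $z$, so its ratios are at most $3/5$. Thus $\rho_\phi(z)\le1-1/(6k)\le1-\delta$.
\end{proof}

The inequalities \eqref{eq:dom} are strict, so the count in (i) persists under small perturbations of $A$. It is therefore also attained by matrices with no zero entries.

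\begin{corollary}\label{cor:order}
Let $n\ge6$ and $0<\delta\le1/6$. The largest possible number of regions of depth at least $\delta$, over all $A\in\C^{n\times n}$, lies between $\frac1{96}\,n\min\{n,1/\delta\}$ and $40\,n\min\{n,1/\delta\}$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:count} and Corollary \ref{cor:deep}. For the lower bound, apply Proposition \ref{prop:lower}(ii) with $\max\{\delta,1/n\}$ in place of $\delta$.
\end{proof}

Now let $\Omega(A)$, $\Theta(A)$ and $\Xi(A)$ be the Ger\v sgorin, Dashnic-Zusmanovich and CKV inclusion-exclusion sets, as defined in Sections 2 and 3 of \cite{CMP}. That paper proves $\sigma(A)\subseteq\Xi(A)\subseteq\Theta(A)\cap\Omega(A)$. Since $\Xi(B)=\Xi(A)$ for all $B\in\mathcal E(A)$, we have
\[
\sigma(A)\subseteq\Sigma(A)\subseteq\Xi(A)\subseteq\Theta(A)\cap\Omega(A).
\]
The second inclusion can be strict. For the nilpotent Jordan block of size $3$, the set $\Xi(A)$ is the closed unit disk, while $\Sigma(A)=\{0\}$.

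The definition of $\Xi(A)$ runs over all nonempty subsets of $N$. The nonempty regions of $\Sigma(A)$ are also indexed by subsets of $N$, namely the sets of fixed points. Theorem \ref{thm:count} says that, for the smaller set $\Sigma(A)$, all but $40n^2$ of the subsets contribute nothing.

\begin{remark}
We do not use the shortened formula in \cite[Section 5]{CMP}, which removes one exclusion set from the whole union and is not equivalent to the definition. For example, let $n=4$ and $S=\{1,2\}$, and let $a_{13}=a_{31}=1$ be the only nonzero entries of $A$. That formula removes the open unit disk, which contains the eigenvalue $0$.
\end{remark}

\section{Remarks on plotting $\Sigma(A)$}

To use \eqref{eq:LV} in practice, one must find the relevant permutations without examining all of them. We need two standard results.
\begin{itemize}
\item[(A1)] A real square matrix $M$ with nonpositive off-diagonal entries satisfies $Mx>0$ for some $x>0$ if and only if all its leading principal minors are positive \cite[Chapter 6, Theorem 2.3]{BP}.
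\item[(A2)] Given polynomials in two variables with rational coefficients, cylindrical algebraic decomposition lists all their sign patterns on $\R^2$. The time taken is polynomial in their number, degrees and bit sizes \cite[Chapter 11]{BPR}.
\end{itemize}
For a matrix $C$, let $M_\phi(C)$ have diagonal entries $|c_{i\phi(i)}|$ and off-diagonal entries $-|c_{i\phi(j)}|$. By (A1), $C$ is $\phi$-dominant if and only if the leading principal minors of $M_\phi(C)$ are positive.

\begin{theorem}\label{thm:alg}
Suppose that the coefficients of $P$ have rational real and imaginary parts. Then the list $\mathcal L=\{\phi\in\Sn:F_\phi\ne\emptyset\}$ can be computed in time polynomial in $n$, the degree of $P$ and the bit size of its coefficients. It has at most $40d^2$ members, and it contains every $\phi$ with $E_\phi\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $f=\det W$, and let $f_{ij}$ be the determinant obtained by changing the sign of the single entry $w_{ij}$. These are polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$ with rational coefficients. So are the leading principal minors of $M_\phi(W(z))$. Each can be computed in polynomial time by interpolation. Proceed as follows.
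\begin{enumerate}
\item Use (A2) to list the sign patterns of the $n^2+1$ polynomials $f$ and $f_{ij}$.
\item For each pattern, form the set of pairs $(i,j)$ with $ff_{ij}<0$. If it is the graph of a permutation, keep that permutation as a candidate.
\item For each candidate $\phi$, use (A2) to decide whether the leading principal minors of $M_\phi(W(z))$ are all positive at some $z$. If they are, output $\phi$.
\end{enumerate}
By Lemma \ref{lem:sign}(ii), at a point of $F_\phi$ we have $ff_{ij}<0$ exactly when $j=\phi(i)$. Hence every member of $\mathcal L$ is a candidate. There are polynomially many candidates, and step 3 keeps exactly those in $\mathcal L$. The remaining claims are Theorem \ref{thm:count} and Lemma \ref{lem:sign}(i).
\end{proof}

The list may contain permutations with $E_\phi=\emptyset$, which do no harm. A point $z$ lies outside $\Sigma(A)$ if and only if, for some $\phi\in\mathcal L$, the $n$ leading principal minors of $M_\phi(zI-A)$ are positive. Thus $\Sigma(A)$ is described exactly by at most $40n^3$ determinantal inequalities in the distances $|z-a_{ii}|$.

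\section{Polynomial case}

Let $m\ge1$, and let $P(z)=A_mz^m+\dots+A_1z+A_0$ be an $n\times n$ matrix polynomial that is regular, meaning $\det P\not\equiv0$. As in \cite{CMP,MP}, we transfer localization sets to $P$ pointwise:
\[
\Sigma(P):=\{z\in\C: 0\in\Sigma(P(z))\}.
\]
Equivalently, $z\in\Sigma(P)$ if $[e^{\mathrm i\theta_{ij}}p_{ij}(z)]$ is singular for some real numbers $\theta_{ij}$. This set contains the finite eigenvalues of $P$, and it lies in the CKV inclusion-exclusion set of $P$ from \cite{CMP}. By Theorem \ref{thm:CH}, its complement is $\bigcup_\phi E_\phi$. The point at infinity requires no further permutations: if $A_m$ is $\phi$-dominant, then $E_\phi$ contains every $z$ of large modulus.

The off-diagonal entries now vary with $z$, so a permutation with a nonempty region is no longer determined by its fixed points. The bound $2^n-n$ is lost, but the results of Sections 3, 4 and 6 still apply.

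\begin{theorem}\label{thm:poly}
Let $P$ be a regular $n\times n$ matrix polynomial of degree at most $m$. At most $40m^2n^2$ of its exclusion regions are nonempty, and the depths of the holes of $\Sigma(P)$ add up to at most $2mn$.
\end{theorem}

\begin{proof}
Apply Theorems \ref{thm:count} and \ref{thm:depth} with $d=mn$.
\end{proof}

There are only $n!$ permutations, so the first bound cannot be sharp for fixed $n$ and very large $m$. It does have the correct order for $m$ up to an exponential in $n$.

\begin{proposition}\label{prop:polylower}
Let $m\ge1$ and $n\ge\max\{2,8\log_2m\}$. Some regular $n\times n$ matrix polynomial of degree at most $m$ has at least $m^2n^2/1024$ nonempty regions.
\end{proposition}

\begin{proof}
For $m=1$ this follows from Proposition \ref{prop:lower}(i). Let $m\ge2$, and put $s=\lfloor\log_2m\rfloor$ and $k=\lfloor n/4\rfloor-s+2>n/8$. On $0<\theta<\pi/2$, consider the $\lfloor n/4\rfloor$ functions
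\[
\sin(2^j\theta)\quad(2\le j\le s),\qquad \sin(2^s\theta-l\pi/k)\quad(1\le l\le k-1).
\]
The signs of the first group determine which of the $2^{s-1}$ consecutive intervals of length $\pi/2^s$ contains $\theta$. In each such interval, every function of the second group changes sign exactly once, and they do so at distinct points. Hence there are $2^{s-1}k$ sign patterns without zeros.

Substitute $\theta_1=\arg z$ in one copy of these functions, and $\theta_2=\arg(z-1)-\pi/2$ in another. Each resulting function has the sign of $\operatorname{Re}f(z)$, where $f$ is a nonzero monomial in $z$ or in $z-1$ of degree at most $m$. Every pair $(\theta_1,\theta_2)\in(0,\pi/2)^2$ is attained by some $z$, because the corresponding rays from $0$ and $1$ meet. The real parts of these $2\lfloor n/4\rfloor$ polynomials therefore have at least $4^{s-1}k^2>m^2n^2/1024$ sign patterns without zeros.

Let $P$ be the direct sum of the blocks
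\[
\begin{bmatrix}1+f(z)&1-f(z)\\1&1\end{bmatrix},
\]
padded with an identity block to size $n$. Each block has determinant $2f\not\equiv0$. It is dominant for the identity where $\operatorname{Re}f>0$, and for the transposition where $\operatorname{Re}f<0$. So different sign patterns give different nonempty regions.
\end{proof}

\begin{remark}
Theorem \ref{thm:poly} cannot be obtained from Lemma \ref{lem:max} by counting the permutations that maximize $|q_\phi(z)|$ somewhere. Take $p_{ij}(z)=e^{\eta b_{ij}}(1+\eta c_{ij}z)$, with $b_{ij},c_{ij}$ real and $\eta>0$ small. For bounded real $z$,
\[
\log|q_\phi(z)|=\eta\sum_i\big(b_{i\phi(i)}+c_{i\phi(i)}z\big)+O(\eta^2).
\]
Maximizing the sum is a parametric assignment problem, which can have $n^{\Omega(\log n)}$ different optimal permutations as $z$ varies; see \cite{HY}. So even for pencils the number of maximizers can be superpolynomial, although only $O(n^2)$ of them are ever dominant.
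\end{remark}

\section{Conclusions}

The smallest localization set determined by the diagonal and the off-diagonal moduli is defined through $n!$ exclusion regions, but the number needed in the worst case is $\Theta(n^2)$. Its holes have total depth at most $2n$, so only linearly many of them exceed any fixed depth. For Gaussian rational entries, an exact description of the set can be computed in polynomial time. The upper bounds extend to regular matrix polynomials of degree $m$, with $mn$ in place of $n$.

Two questions remain. The first is to find the best asymptotic constant in Theorem \ref{thm:count} for matrices, which lies between $1/4$ and $40$. The second is whether the number of all holes, with no restriction on their depth, is bounded by a polynomial in $n$.

\end{document}
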